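# Central Neighborliness of Randomly Projected Cross Polytopes by Counting Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the cross polytope in $\mathbf R^n$, and let $A$ be a uniform random projection onto $\mathbf R^d$, with $d\ge\delta n$ and $\delta>0$ fixed. Donoho defined a proportion $\rho_N(\delta)$ and proved that, for $\rho<\rho_N(\delta)$, the polytopes $AC$ and $C$ have the same face numbers up to dimension $\rho d$, with probability tending to one.

We give a short elementary proof, with the same $\rho_N$. A failure of central neighborliness is always witnessed by one facet and one further point. The expected number of witnesses is bounded using a Chernoff bound and the independence of length and direction of a Gaussian vector in the plane. No integral geometry or Gaussian comparison inequality is needed. The argument also shows that, for each $0<\delta<1$, the conclusion persists slightly beyond $\rho_N(\delta)$.

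## 1. Introduction

### 1.1. *Central Neighborliness*

Let $A$ be a $d$ by $n$ matrix with columns $a_1,\dots,a_n$, and let $C$ be the unit ball of $\ell^1$ in $\mathbf R^n$. Then $P=AC$ is the convex hull of $V=\{\pm a_1,\dots,\pm a_n\}$. Call a subset of $V$ *admissible* if it contains no antipodal pair. We call $P$ *centrally $k$-neighborly* if $V$ has $2n$ elements and every admissible set of at most $k$ points is the vertex set of a simplex face of $P$. In optimization terms, this says that $\ell^1$ minimization recovers every $x$ with at most $k$ nonzero entries from $Ax$ [6].

### 1.2. *Face Numbers in High Dimensions*

Write $f_\ell$ for the number of $\ell$-dimensional faces. Our aim is a simple proof of the main result of Donoho [5, Theorem 1 and Corollary 1.1]. His function $\rho_N$ is defined in Section 3.2; he computed $\rho_N(1/2)\approx0.089$.

**Theorem 1** (Donoho). *Let $0<\delta\le1$ and $0\le\rho<\rho_N(\delta)$. Let $A$ be a uniform random projection from $\mathbf R^n$ to $\mathbf R^d$, where $\delta n\le d\le n$ or $d=\lfloor\delta n\rfloor$. There is $\varepsilon=\varepsilon(\rho,\delta)>0$ such that, for large $n$, with probability at least $1-e^{-\varepsilon n}$, the polytope $AC$ is centrally $(\lfloor\rho d\rfloor+1)$-neighborly and*
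$$f_\ell(AC)=f_\ell(C),\qquad \ell=0,\dots,\lfloor\rho d\rfloor .$$

We obtain it by taking logarithms in a finite-dimensional inequality. Let $\pi(k,d,n)$ be the probability that $AC$ is not centrally $k$-neighborly. Let $\Phi$ be the standard normal distribution function, $G(x)=2\Phi(\sqrt2x)-1$ the error function, and $\mathrm{Bin}(m,p)$ a binomial random variable.

**Theorem 2.** *For $2\le d<n$, $1\le k\le d$ and $t\ge0$,*
$$\pi(k,d,n)\le 4d(n-d)\,2^d\binom nd\cdot e^{(d+1)t^2/2}\,\mathrm{Prob}\{\mathrm{Bin}(d+1,\Phi(t))\le k\}\cdot\sup_{x>0}e^{-(d-1)x^2}G(x)^{n-d-1}. \tag{1.1}$$

The three factors yield the combinatorial, internal and external exponents of [5]. A union bound on the binomial probability already gives $\rho_N$. A better bound gives slightly more.

**Theorem 3.** *For each $0<\delta<1$, the conclusion of Theorem 1 holds for some $\rho>\rho_N(\delta)$.*

We do not quantify this gain. The weak and sectional notions of neighborliness in [5] are not treated here.

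### 1.3. *Earlier Work*

The proof in [5] follows Vershik and Sporyshev [16]. It starts from the Affentranger–Schneider formula [1], which expresses the expected number of lost faces as a sum of products of internal and external angles. It inserts integral formulas for these angles from Böröczky and Henk [4], and estimates them by Fourier inversion, large deviations and Laplace's method, uniformly over all terms of the sum. Donoho and Tanner [7] derived finite-dimensional bounds along the same lines.

Two later methods shorten such calculations, each by using a substantial general theorem. Stojnic [15] obtains the exponential rate for the loss of one face from Gordon's comparison inequality [8], and matches it with the rate given by angles. Amelunxen, Lotz, McCoy and Tropp [2], [12] use the kinematic and Steiner formulas for cones. Gordon's inequality also gives neighborliness bounds that numerically exceed $\rho_N$ for $\delta$ near one [14]. Other sufficient conditions come from the Rice method [3] and, for polytopes without symmetry, from Wendel-type bounds [10].

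The closest precedent for our method is the computation of the expected number of facets of a random polytope, which goes back to Rényi and Sulanke [13]. For Gaussian points, Hug, Munsonius and Reitzner [9, Theorem 3.2] reduced it to one dimension, and Leroux and Rademacher [11, Theorem 7] gave an elementary proof of that reduction. Section 5 adapts their idea to carry one extra point. The link between the internal exponent and large deviations of half-normal sums is due to Donoho [5, Section 6]. The perturbation in Lemma 2.1 is a standard device in linear programming.

What appears to be new is the reduction of neighborliness to a count of facets with one extra point. This replaces both the angle-sum formula and the sum itself. Our proofs use none of the results just cited; from [5] we take only the definition of $\rho_N$.

## 2. Neighborliness, Face Numbers and Witnesses

If $\Gamma$ is a $d$ by $n$ standard Gaussian matrix, then $(\Gamma\Gamma^T)^{-1/2}\Gamma$ is a uniform random projection. Invertible linear maps preserve faces. We may therefore assume from now on that *the $a_i$ are independent standard Gaussian vectors in $\mathbf R^d$.*

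Almost surely, $V$ has $2n$ elements, every admissible $d$-set is a basis, and no admissible $(d+1)$-set lies in an affine hyperplane. The origin is then interior to $P$, so no facet contains an antipodal pair. Hence every facet is a simplex containing exactly $d$ points of $V$.

It follows that $P$ is centrally $k$-neighborly if and only if every admissible set of at most $k$ points lies in a facet. We note two consequences.

- If $P$ is centrally $k$-neighborly, then for $\ell<k$ its $\ell$-faces correspond exactly to the admissible $(\ell+1)$-sets. Thus $f_\ell(P)=2^{\ell+1}\binom n{\ell+1}=f_\ell(C)$.
- For $n\ge d$, the probability $\pi(k,d,n)$ is nondecreasing in $n$. Indeed, a subset of $V$ that lies in a facet after more columns are added lies in a supporting hyperplane of $P$, and so in a facet of $P$.

A *candidate* is a pair $(F,b_0)$, where $F=\{b_1,\dots,b_d\}$ and $F\cup\{b_0\}$ is an admissible set of $d+1$ points. Its *dependence* is the vector
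$$h=(-1,c_1,\dots,c_d),\qquad\text{where } b_0=\sum_{i=1}^d c_ib_i .$$
A candidate is a *witness* if $F$ is the vertex set of a facet and $h$ belongs to the cone
$$K=\Big\{x\in\mathbf R^{d+1}:\ \sum_i x_i\le0,\ \text{and at most $k$ of the $x_i$ are negative}\Big\}.$$

**Lemma 2.1.** *If $P$ is in general position as above and is not centrally $k$-neighborly, then there is a witness.*

*Proof.* Let $S$ be a smallest admissible set lying in no facet, so that $1\le|S|\le k$. Choose $b_0\in S$, and put $T=S\setminus\{b_0\}$ and $z=\sum_{b\in T}b$. Since $T$ lies in a facet, $\|z\|_P=|T|$, where $\|\cdot\|_P$ is the norm with unit ball $P$.

The cones over the facets are closed, finite in number, and cover $\mathbf R^d$. One of them therefore contains $z+\eta b_0$ for a sequence $\eta\downarrow0$, and so contains $z$. Let $F=\{b_1,\dots,b_d\}$ be the vertex set of that facet, and let $\lambda$ be the linear functional equal to $1$ on $F$. Then $\lambda\le1$ on $P$, and $\lambda=\|\cdot\|_P$ on the cone over $F$. Hence $\sum_{b\in T}\lambda(b)=|T|$, which forces $T\subset F$. Since $S$ lies in no facet, $b_0\notin F$.

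Write $b_0=\sum c_ib_i$. The coordinates of $z+\eta b_0$ in the basis $F$ are nonnegative, so $c_i\ge0$ whenever $b_i\notin T$. In particular $-b_0\notin F$: if $-b_0=b_i$, then $c_i=-1$ and $b_i\in T$, contradicting the admissibility of $S$. So $(F,b_0)$ is a candidate. Its dependence has at most $|T|+1\le k$ negative entries, and its entries sum to $\lambda(b_0)-1\le0$. $\square$

## 3. Random Projections of Cross Polytopes

We now deduce Theorems 2 and 1 from three short lemmas, proved in Sections 4–6.

### 3.1. *Counting Witnesses*

Let $2\le d<n$. Fix a candidate by specifying its indices and signs. Then $b_0,\dots,b_d$ and the remaining $n-d-1$ columns are independent standard Gaussian vectors.

**Lemma 3.1** (External factor).
$$\mathrm{Prob}\{(F,b_0)\text{ is a witness}\}\le \mathrm{Prob}\{h\in K\}\cdot d\,\sup_{x>0}e^{-(d-1)x^2}G(x)^{n-d-1}.$$

**Lemma 3.2** (Internal factor). *For $t\ge0$,*
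$$\mathrm{Prob}\{h\in K\}\le2e^{(d+1)t^2/2}\,\mathrm{Prob}\{\mathrm{Bin}(d+1,\Phi(t))\le k\}.$$

There are $2^d\binom nd\cdot2(n-d)$ candidates. Theorem 2 follows from Lemma 2.1 by summing these bounds over them. $\square$

### 3.2. *Defining $\rho_N$*

We recall the definitions in [5, Sections 3.3–4.2 and (5.3)–(5.4)]. Let $H(p)=-p\log p-(1-p)\log(1-p)$. With $Y$ the absolute value of a standard normal variable, put
$$\Lambda(s)=\log Ee^{sY}=\frac{s^2}2+\log(2\Phi(s)),\qquad \Lambda^*(y)=\sup_s\,[sy-\Lambda(s)],$$
$$\xi_\gamma(y)=\frac{1-\gamma}{\gamma}\,\frac{y^2}2+\Lambda^*(y),\qquad 0<\gamma<1.$$
For $0<\rho<1$ and $\delta\le\nu<1$, the three exponents are
$$\begin{aligned}
\Psi_{\rm com}(\nu;\rho\delta)&=\nu\log2+H(\rho\delta)+(1-\rho\delta)\,H\Big(\frac{\nu-\rho\delta}{1-\rho\delta}\Big),\\
\Psi_{\rm int}(\nu;\rho\delta)&=(\nu-\rho\delta)\Big(\log2+\min_{y>0}\xi_{\rho\delta/\nu}(y)\Big),\\
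\Psi_{\rm ext}(\nu)&=\min_{x>0}\,[\nu x^2-(1-\nu)\log G(x)].
\end{aligned}$$
Set $\Psi_{\rm net}(\nu;\rho,\delta)=\Psi_{\rm com}-\Psi_{\rm int}-\Psi_{\rm ext}$.

**Definition 1.** $\rho_N(\delta)$ is the supremum of those $\rho$ for which $\Psi_{\rm net}(\nu;\rho,\delta)<0$ for all $\nu\in[\delta,1)$.

We need only the value $\nu=\delta$. There,
$$\Psi_{\rm com}(\delta;\rho\delta)=\delta\log2+H(\delta)+\delta H(\rho), \tag{3.1}$$
because the entropy terms on each side add up to the entropy of the distribution $(\rho\delta,\ \delta-\rho\delta,\ 1-\delta)$. For the internal exponent, put
$$J(\rho,t)=t^2/2+(1-\rho)\log\Phi(-t).$$

**Lemma 3.3.** *For $\rho,\delta\in(0,1)$ there is $t\ge0$ with $\delta J(\rho,t)\le-\Psi_{\rm int}(\delta;\rho\delta)$.*

### 3.3. *Proof of Theorem 1*

If $\delta=1$, then $d=n$ and there is nothing to prove. So let $\delta,\rho\in(0,1)$, and suppose first that $d/n\to\delta$ and $k/d\to\rho$.

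Put $N=\min\{(d-1)/\delta,\ (n-d-1)/(1-\delta)\}$, so that $N\sim n$. Since $e^{-x^2}$ and $G(x)$ are at most $1$, the last factor of (1.1) is at most
$$\sup_{x>0}\big(e^{-\delta x^2}G(x)^{1-\delta}\big)^N=e^{-N\Psi_{\rm ext}(\delta)}.$$
If at most $k$ of $d+1$ trials succeed, then some $d+1-k$ of them all fail. Thus
$$\mathrm{Prob}\{\mathrm{Bin}(d+1,\Phi(t))\le k\}\le\binom{d+1}k\Phi(-t)^{d+1-k}. \tag{3.2}$$
Insert these bounds in (1.1), use $\binom mj\le e^{mH(j/m)}$, and take $t$ from Lemma 3.3. By (3.1),
$$\limsup\, n^{-1}\log\pi(k,d,n)\le\delta\log2+H(\delta)+\delta H(\rho)+\delta J(\rho,t)-\Psi_{\rm ext}(\delta)\le\Psi_{\rm net}(\delta;\rho,\delta). \tag{3.3}$$

Now let $\rho<\rho_N(\delta)$. Increasing $\rho$ only strengthens the conclusion, so by Definition 1 we may assume that $0<\rho<1$ and $\Psi_{\rm net}(\delta;\rho,\delta)<0$. Take $k=\lfloor\rho d\rfloor+1$.

If $d=\lfloor\delta n\rfloor$, then (3.3) applies directly. If $d\ge\delta n$, apply it with $n'=\lfloor d/\delta\rfloor\ge n$ in place of $n$. This gives, for some $\varepsilon>0$ and large $n$,
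$$\pi(k,d,n)\le\pi(k,d,n')\le e^{-\varepsilon n'}\le e^{-\varepsilon n}.$$
The equality of face numbers follows as in Section 2. $\square$

## 4. The Internal Exponent

*Proof of Lemma 3.3.* With $\kappa=\rho/(1-\rho)$, the formula for $\Lambda$ gives
$$J(\rho,t)=(1-\rho)\,[\kappa t^2/2+\Lambda(-t)-\log2]. \tag{4.1}$$
Since $\Lambda'$ is continuous, positive and increasing, the equation $\Lambda'(-t)=\kappa t$ has a solution $t>0$. Put $y=\kappa t$. By convexity of $\Lambda$, the supremum defining $\Lambda^*(y)$ is attained at $s=-t$. Therefore
$$\xi_\rho(y)=\frac{y^2}{2\kappa}-ty-\Lambda(-t)=-\frac{\kappa t^2}2-\Lambda(-t),$$
and $\delta J(\rho,t)=-\delta(1-\rho)(\xi_\rho(y)+\log2)\le-\Psi_{\rm int}(\delta;\rho\delta)$. $\square$

## 5. Bound on the External Factor

*Proof of Lemma 3.1.* Let $\bar b$ be the mean of $b_1,\dots,b_d$, and let $r_i=b_i-\bar b$. The mean of a Gaussian sample is independent of its residuals. So $\sqrt d\,\bar b$ and $b_0$ are standard Gaussian vectors, independent of each other and of $(r_1,\dots,r_d)$.

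The $r_i$ sum to zero, so we can choose, as a measurable function of them, a unit vector $u$ orthogonal to them all. Put
$$\zeta=\big(\sqrt d\,\langle u,\bar b\rangle,\ \langle u,b_0\rangle\big).$$
Let $D$ consist of the $r_i$ and the components of $\bar b$ and $b_0$ orthogonal to $u$. Conditioning on the $r_i$ shows that $\zeta$ is a standard Gaussian vector in $\mathbf R^2$, independent of $D$. Together, $D$ and $\zeta$ determine $b_0,\dots,b_d$.

Keep $D$ fixed and multiply $\zeta$ by a positive number. This applies one linear map, a dilation along $u$, to all of $b_0,\dots,b_d$, and so does not change $h$. Thus $h$ is a function of $D$ and $\zeta/|\zeta|$. The length of $\zeta$ is independent of its direction, so
$$X=|\zeta|/\sqrt{2d}$$
is independent of $h$. It has density $2dx\,e^{-dx^2}$ on $(0,\infty)$.

If $F$ spans a facet, that facet lies in the hyperplane $\langle u,\cdot\rangle=\langle u,\bar b\rangle$. By the symmetry of $P$, each of the remaining $n-d-1$ columns then satisfies
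$$|\langle u,a_j\rangle|\le|\langle u,\bar b\rangle|\le\sqrt2X .$$
Given $b_0,\dots,b_d$, this has probability at most $G(X)^{n-d-1}$. By the independence of $X$ and $h$, the probability of a witness is at most
$$\mathrm{Prob}\{h\in K\}\int_0^\infty 2dx\,e^{-dx^2}G(x)^{n-d-1}\,\mathrm dx .$$
The lemma follows, since $\int_0^\infty2xe^{-x^2}\,\mathrm dx=1$. $\square$

## 6. Bound on the Internal Factor

*Proof of Lemma 3.2.* The vector $h$ spans the kernel of the Gaussian matrix with columns $b_0,\dots,b_d$. By rotation invariance, this kernel is distributed as the line spanned by a standard Gaussian vector $Z\in\mathbf R^{d+1}$. Since $K$ is invariant under positive scaling,
$$\mathrm{Prob}\{h\in K\}\le\mathrm{Prob}\{Z\in K\text{ or }-Z\in K\}\le2\,\mathrm{Prob}\{Z\in K\}.$$

Let $Z'=Z-t(1,\dots,1)$. The ratio of the density of $Z$ to that of $Z'$ at $x$ is
$$\exp\Big(t\sum_i x_i+(d+1)t^2/2\Big),$$
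which is at most $e^{(d+1)t^2/2}$ on $K$. Hence $\mathrm{Prob}\{Z\in K\}\le e^{(d+1)t^2/2}\,\mathrm{Prob}\{Z'\in K\}$. Finally, $Z'\in K$ requires that at most $k$ entries of $Z'$ be negative, and the number of negative entries is $\mathrm{Bin}(d+1,\Phi(t))$. $\square$

The proofs of Theorems 1 and 2 are now complete.

## 7. Proof of Theorem 3

Fix $\delta\in(0,1)$. Put $B=\delta\log2+H(\delta)-\Psi_{\rm ext}(\delta)$ and
$$\Theta(\rho)=B+\delta H(\rho)+\delta\min_{t\ge0}J(\rho,t),\qquad0<\rho<1.$$
Jensen's inequality gives $\Lambda(-t)\ge-tEY\ge-t$, so by (4.1),
$$J(\rho,t)\ge\rho t^2/2-(1-\rho)(t+\log2). \tag{7.1}$$
Thus the minimum is attained. It is concave in $\rho$, so $\Theta$ is continuous.

For small $\rho$ we have $\Theta(\rho)<0$, because $J(0,t)\le-\log t\to-\infty$ as $t\to\infty$. Next, taking $e^{-x^2}=\delta$ and using the standard bound $G(x)\ge1-e^{-x^2}$ shows that $\Psi_{\rm ext}(\delta)\le H(\delta)$. So $B>0$, and (7.1) gives $\Theta(\rho)>0$ for $\rho$ near $1$.

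Hence $\rho_*=\sup\{\rho:\Theta(\rho)<0\}$ lies in $(0,1)$, and $\Theta(\rho_*)=0$. By (3.1) and Lemma 3.3, $\Theta(\rho)\le\Psi_{\rm net}(\delta;\rho,\delta)$, so $\rho_*\ge\rho_N(\delta)$.

Fix a minimizer $t$ of $J(\rho_*,\cdot)$, and put $p=\Phi(t)$ and $q=1-p$. Replace (3.2) by Markov's inequality
$$\mathrm{Prob}\{\mathrm{Bin}(d+1,p)\le k\}\le\theta^{-k}(q+\theta p)^{d+1},\qquad0<\theta\le1 .$$
The bound in (3.3) becomes
$$B+\delta t^2/2+\delta\log\big(\theta^{-\rho}(q+\theta p)\big). \tag{7.2}$$
Choose $\theta=\min\{1,\ \rho_*q/(1-\rho_*)\}$. We claim that
$$\theta^{-\rho_*}(q+\theta p)<e^{H(\rho_*)}q^{1-\rho_*}.$$
If $\theta=\rho_*q/(1-\rho_*)$, the right side equals $\theta^{-\rho_*}(q+\theta)$, and the claim holds because $p<1$. Otherwise $\theta=1$ and $q>1-\rho_*$, so the left side is $1$ and the right side exceeds $\rho_*^{-\rho_*}>1$.

Thus (7.2) is strictly less than $\Theta(\rho_*)=0$ at $\rho=\rho_*$. With $t$ and $\theta$ fixed, it remains negative for some $\rho\in(\rho_*,1)$. The end of Section 3.3 applies to this $\rho$ without change. $\square$
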